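\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb,bm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Rat}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\JJ}{{\bm J}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\large\textbf{When Are Selection Thresholds Identified?\\
An Order Condition for Generic Identification\\ with Multivalued Treatments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Salani\'e (2018) identify marginal treatment effects when treatment is a known function of $J$ threshold-crossing indicators and the thresholds are known. We determine, for every such rule, whether the thresholds can be recovered when each instrument may shift all of them and the instruments vary only in a small open set. With smooth positive densities, smooth thresholds of full rank, and a finite-valued outcome and covariate, an explicit order condition is necessary and sufficient for generic local identification. Its strict form generically rules out all rival thresholds, up to normalization, and identifies the marginal effects between treatments of nonzero index. When the condition fails, these effects are generically not identified. For almost all rules with large $J$ and $3\le K=o(2^{J/3})$ treatments, the condition reads $N(K-2)\ge J+1$, where $N$ is the number of values of a covariate that does not enter the thresholds. For these rules, propensity scores alone generically suffice exactly when $K\ge J+3$.
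\end{abstract}

\section{Introduction}

In the binary selection model of \citet{HV}, the threshold that governs treatment is the propensity score, so it is observed. \citet{LS}, henceforth LS, allow treatment to be any function of several threshold-crossing indicators. They show that cross derivatives with respect to the thresholds recover marginal treatment effects (MTE). But with several thresholds, the variables with respect to which one must differentiate are no longer observed.

LS therefore need a further step, which identifies the thresholds. They regard their class of models as too varied for a general result on this step, and they treat a few examples. Their theorems for those examples give each threshold an instrument that leaves the other threshold unchanged. Later work uses such instruments, or a known or parametric distribution of the unobservables. Yet a randomly assigned judge, examiner or caseworker may differ from her colleagues in all of her standards at once. For such designs it has not been known which selection rules permit nonparametric identification.

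This paper answers the question, in the generic sense, for every rule in the LS class. The rule is known. The thresholds are unknown smooth functions of valid continuous instruments, with a Jacobian of full rank. No instrument is excluded from any threshold, the support of the instruments may be arbitrarily small, and the unobservables have an unknown smooth positive density. The analyst may use the propensity scores, a finite-valued outcome, and a finite-valued covariate that does not enter the thresholds. The last two are optional.

Our main result, Theorem~\ref{thm:main}, is an order condition that can be checked by linear algebra on the coefficients of the rule. If it holds, the thresholds are generically locally identified. If it holds strictly, they are generically identified against all rivals; with a nontrivial covariate, the two forms of the condition coincide. If it fails, then generically a continuum of structures generates the same data on a neighborhood of the instrument value. These structures have different thresholds, and different MTEs between treatments of nonzero index. ``Generically'' means outside the zero set of one polynomial in finitely many derivatives of the model's probabilities.

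Three consequences show what the condition says.
\begin{itemize}
\item Having many treatment values helps. For almost all rules with many thresholds, in the sense of Corollary~\ref{cor:most}, the propensity scores alone generically identify the thresholds if and only if $K\ge J+3$.
\item For the model of selection with two-way flows that motivates LS, a covariate with three values generically suffices, and one with two values does not.
\item One combinatorial feature, which we call a gate, decides whether any covariate can suffice. Without a gate, $J+1$ covariate values are generically enough. With a gate, no finite number is. The double hurdle model and sequential choice models have gates.
\end{itemize}

Section~\ref{sec:model} describes the model and the order condition. Section~\ref{sec:results} states the theorem, Section~\ref{sec:apps} applies it, and Section~\ref{sec:lit} discusses related work. The theorem is proved in Section~\ref{sec:proof}. The Appendix contains the remaining proofs.

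\section{The Model and the Assumptions}\label{sec:model}

There are $K\ge2$ treatments $k=0,\dots,K-1$, with potential outcomes $Y_k$. We observe the treatment $D$, the outcome $Y=Y_D$, instruments $Z$ and a covariate $W$. Any other covariates are held fixed. Outcomes take values in $\{1,\dots,n\}$, and $W$ takes each value in $\{1,\dots,N\}$ with positive probability. Setting $n=N=1$ gives the problem of identification from propensity scores alone, which LS pose in their Section~3.2.

Let $\JJ=\{1,\dots,J\}$ with $J\ge2$. Selection depends on a vector of unobservables $V\in[0,1]^J$ through the indicators $S_j=\one(V_j<Q_j(Z))$.

\begin{example}[Two-Way Flows]\label{ex:two}
Let $J=2$. Treatment is $0$ if $S_1=S_2=1$, it is $1$ if $S_1=S_2=0$, and it is $2$ otherwise. This is Example~1 of LS.
\end{example}

\begin{example}[Points]\label{ex:points}
Criterion $j$ is worth a positive integer number $\omega_j$ of points. Treatment is the total $\sum_j\omega_jS_j$.
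\end{example}

\begin{example}[Branching]\label{ex:tree}
The value of $S_1$ decides which of two disjoint, possibly empty, groups of other indicators determines treatment. Special cases are the double hurdle model $D=S_1S_2$ and the sequential model $D=S_1(1+S_2)$.
\end{example}

\subsection{The Selection Mechanism}

Throughout, ``smooth'' means $C^\infty$.

\begin{assumption}[Selection]\label{a:sel}
$D$ is a known function of $(S_1,\dots,S_J)$, called the rule. It takes all $K$ values and depends on each $S_j$.
\end{assumption}

\begin{assumption}[Independence]\label{a:ind}
For each $k$, $(Y_k,V,W)$ is independent of $Z$.
\end{assumption}

\begin{assumption}[Regularity]\label{a:reg}
$Z$ takes values in an open set $\mathcal Z$, on which it has a positive density. The map $Q:\mathcal Z\to(0,1)^J$ is smooth and its Jacobian has rank $J$. The density $f_w$ of $V$ given $W=w$ and the functions $b_{kyw}(v)=\Pr(Y_k=y\mid V=v,W=w)f_w(v)$ are smooth and positive on $[0,1]^J$.
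\end{assumption}

The covariate may be related in any way to $V$ and to the outcomes, but it does not enter $Q$. If the selection model holds without conditioning on $W$ and $Z$ is randomly assigned, any predetermined characteristic satisfies this requirement and Assumption~\ref{a:ind}.

Let $b$ collect the $f_w$ and the $b_{kyw}$ with $y<n$. Let $\mathcal B$ be the set of all $b$ allowed by Assumption~\ref{a:reg}, with the $C^\infty$ topology. A \emph{structure} is a pair $(Q,b)$. We do not normalize the marginal distributions of $V$.

As in LS, there are unique integers $c^k_l$ such that
\[
\one(D=k)=\sum_{l\subseteq\JJ}c^k_l\prod_{j\in l}S_j .
\]
The number $c^k_\JJ$ is the \emph{index} of treatment $k$. Write $c_l=(c^k_l)_k$. Let $P(q)$ be the vector of the probabilities
\begin{align*}
P_{kw}(q)&=\Pr(D=k\mid Q(Z)=q,W=w),\\
B_{kyw}(q)&=\Pr(Y=y,D=k\mid Q(Z)=q,W=w),\qquad y<n.
\end{align*}
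Let $C_l$ be the linear map $(f_w,b_{kyw})\mapsto(c^k_lf_w,\,c^k_lb_{kyw})$. Then
\begin{equation}\label{eq:P}
P(q)=\sum_{l\subseteq\JJ}C_l\int\one(v_j<q_j\text{ for all }j\in l)\,b(v)\,dv,
\end{equation}
and this formula defines $P$ on the whole cube. The data reveal $P\circ Q$.

Write $\partial_l=\prod_{j\in l}\partial/\partial q_j$. If $c^k_\JJ\neq0$, differentiating \eqref{eq:P} gives the formula of LS's Theorem~3.1:
\begin{equation}\label{eq:LS}
\Pr(Y_k=y\mid V=q,W=w)=\frac{\partial_\JJ B_{kyw}(q)}{\partial_\JJ P_{kw}(q)}.
\end{equation}
To use it, one must separate $P$ from $Q$.

\subsection{Essential Sets and the Order Condition}

For nonempty $l\subseteq\JJ$, let $\mathcal K_l$ be the set of $k$ such that $c^k_m\ne0$ for some $m\supseteq l$, and define
\begin{equation}\label{eq:M}
M_l=\sum_{m\supseteq l}\operatorname{range}C_m
=\Big(\spn\{c_m:m\supseteq l\}\times\prod_{k\in\mathcal K_l}\R^{n-1}\Big)^N .
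\end{equation}
The derivative $\partial_lP$ takes values in $M_l$. These spaces shrink as $l$ grows. They are \emph{rational}, that is, spanned by vectors with rational entries. We write $M_j$ for $M_{\{j\}}$, and
\[
M_l^+=\sum_{m\supsetneq l}M_m,\qquad \mu(l)=\dim M_l-\dim M_l^+,\qquad M[I]=\sum_{j\in I}M_j .
\]

\begin{definition}
A nonempty set $l$ is \emph{essential} if $\mu(l)>0$. It is \emph{active} if it is essential and is not a singleton with $\mu(l)=1$. Threshold $j$ is \emph{free at} a nonempty set $L\ne\{j\}$ if every active set containing $j$ is a subset or a superset of $L$.
\end{definition}

By \eqref{eq:M}, $l$ is essential exactly when $c_l\notin\spn\{c_m:m\supsetneq l\}$. This does not depend on $n$ or $N$. Since $N$ divides $\mu(l)$, all essential sets are active when $N\ge2$. Every threshold is free at $\JJ$. Finally, let
\[
r(I,L)=\dim\,(M[I]+M_L)/M_L .
\]

\begin{definition}[Order Condition]\label{def:oc}
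The \emph{order condition} holds if, for every $L$ and every nonempty set $I$ of thresholds that are free at $L$,
\[
r(I,L)\ge|I|,
\]
with strict inequality whenever $I$ meets an active proper subset of $L$. It holds \emph{strictly} if all these inequalities are strict.
\end{definition}

To interpret the condition, consider changing the thresholds in $I$ by amounts that depend on $q_L$. The components of $P$ in $M_L$ can be arbitrary functions of $q_L$, so they cannot detect the change. The number $r(I,L)$ counts the remaining probabilities that respond to these thresholds. The condition compares it with the number of unknown functions.

Choose a complement $G_m$ of $M_m^+$ in each $M_m$. By downward induction, $M_l=\sum_{m\supseteq l}G_m$. It follows that
\begin{equation}\label{eq:obs}
\text{if every active set containing $j$ contains $L$, then } r(\{j\},L)\le1,
\end{equation}
and that $r(\{j\},L)=0$ in this case when $N\ge2$. So if $N\geq2$ and $I$ is free at $L$ but meets no active proper subset of $L$, then $r(I,L)=0$. Hence \emph{when $N\ge2$, the order condition holds strictly whenever it holds}.

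\subsection{Genericity}

Fix a closed box $R\subset(0,1)^J$ with center $q^0$. Call a smooth function $H$ on $R$ \emph{admissible} if $H(q^0)=0$ and $\partial_lH$ takes values in $M_l$ for every nonempty $l$. Any sum of $M_l$-valued functions of $q_l$ that vanishes at $q^0$ is admissible. In particular, so is $P-P(q^0)$.

\begin{lemma}\label{lem:real}
Let $H$ be admissible.
\begin{itemize}
\item[(a)] $H(q)=\sum_{m\neq\emptyset} g_m(q_m)$, where $g_m$ is smooth, takes values in $G_m$ and vanishes at $q^0_m$.
\item[(b)] There is a smooth $\beta$ with $\int\beta=0$ such that replacing $b$ by $b+\beta$ in \eqref{eq:P} adds $H$ to $P$ on the concentric box of half the size. The map $H\mapsto\beta$ can be taken linear and continuous.
\end{itemize}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

For a multi-index $\alpha\neq0$, the derivative $\partial^\alpha P(q)$ lies in $M_{\operatorname{supp}\alpha}$. Fix a rational basis of each $M_l$ that respects the product \eqref{eq:M}. We call the coordinates of these derivatives the \emph{Taylor coordinates} of $P$ at $q$.

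\begin{definition}
A property of a structure and a point $z$ holds \emph{generically} if there is a nonzero polynomial $\Delta$ in finitely many Taylor coordinates, depending only on the rule, $n$ and $N$, such that the property holds whenever $\Delta\ne0$ at $q=Q(z)$.
\end{definition}

By Lemma~\ref{lem:real}(b), perturbing $b$ moves any finite list of Taylor coordinates in any direction. So for each $q$, the set of $b$ with $\Delta\neq0$ at $q$ is open and dense in $\mathcal B$.

\section{Identification Results}\label{sec:results}

A \emph{rival at $z$} is a structure $(Q',b')$, for the same rule, such that $P'\circ Q'=P\circ Q$ on a neighborhood of $z$. The map $Q'$ need only be defined on that neighborhood, and the rival need not be generic.

A rival is a \emph{renormalization} if, near $z$, $Q_j=h_j(Q'_{\sigma(j)})$ for a permutation $\sigma$ and smooth functions $h_j$ with nonzero derivatives. It is \emph{aligned} if no differential $dQ_j(z)$ is a linear combination of the $dQ'_i(z)$, $i\ne j$. Every rival whose Jacobian at $z$ is close to that of $Q$ is aligned.

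\begin{definition}
The thresholds are \emph{identified at $z$} if every rival at $z$ is a renormalization. They are \emph{locally identified at $z$} if every aligned rival is.
\end{definition}

\begin{theorem}[Identification of the thresholds]\label{thm:main}
Let Assumptions~\ref{a:sel}--\ref{a:reg} hold.
\begin{itemize}
\item[(i)] If the order condition holds, the thresholds are generically locally identified. If it holds strictly, they are generically identified.
\item[(ii)] If the order condition fails, then generically there are aligned rivals $(Q^\varepsilon,b^\varepsilon)$, for all small $\varepsilon\neq0$, that are not renormalizations. They generate the same data on a common neighborhood of $z$, and they converge to $(Q,b)$ as $\varepsilon\to0$.
\item[(iii)] In case (ii), let $n\ge2$. Then generically, for each $w$ and each treatment $k$ of nonzero index, the values that these rivals give to $\Pr(Y_k=1\mid V=Q(z),W=w)$ cover an interval of positive length. The same is true of the difference between any two such treatments.
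\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:proof}.\end{proof}

The event $V=Q(z)$ describes the agents who are marginal for every threshold when $Z=z$. Its meaning is not affected by a renormalization. Part~(i) therefore delivers treatment effects.

\begin{corollary}[Identification of the MTE]\label{cor:mte}
Let Assumptions~\ref{a:sel}--\ref{a:reg} hold, and let the order condition hold strictly. There is a residual, hence dense, set of $b\in\mathcal B$ with the following property. For every $Q$, every $z\in\mathcal Z$ and every treatment $k$ of nonzero index, the data identify the distribution of $Y_k$ given $V=Q(z)$, with or without conditioning on $W$.
\end{corollary}
\begin{proof}
By Baire's theorem, for a residual set of $b$ we have $\Delta\ne0$ on a countable dense set of $q$. Since $Q$ is an open map, the thresholds are then identified on a dense set of $z$. A renormalization multiplies all the derivatives $\partial_\JJ B_{kyw}$ and $\partial_\JJ P_{kw}$ by one nonzero factor. It therefore preserves \eqref{eq:LS}, and also the ratio of their averages over $w$. These ratios are continuous in $z$ in every structure, so equality extends to all of $\mathcal Z$.
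\end{proof}

The positive results also cover outcomes that are not finite-valued. One applies part~(i) to a finite partition of the outcome, or with $n=1$. The formulas of LS can then be applied to the original outcome, under their conditions.

The theorem has three limits. We prove that $\Delta$ exists, but we do not compute it. When $N=1$ and the order condition holds with an equality, we obtain only local identification. Finally, parts (ii) and (iii) concern finite-valued $Y$ and $W$ and instruments confined to a neighborhood of $z$; they do not rule out identification from a larger support.

\section{Applications}\label{sec:apps}

\subsection{Gates, Hurdles and Two-Way Flows}

Say that threshold $i$ \emph{gates} threshold $j\ne i$ if every essential set that contains $j$ also contains $i$. This is a property of the rule alone.

\begin{corollary}\label{cor:gate}
If the rule has a gate, the order condition fails for all $n$ and $N$. If it has none, the order condition holds strictly whenever $N\ge J+1$.
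\end{corollary}
\begin{proof}
If $i$ gates $j$, then $j$ is free at $\{i\}$ and $r(\{j\},\{i\})=0$. Now suppose that there is no gate and that $N\ge J+1$. Let $j$ be free at $L$, and take $i\in L\setminus\{j\}$. Some essential set $m$ contains $j$ but not $i$. It is active, so $m\subsetneq L$. Hence $M_L\subseteq M_m^+\subsetneq M_m\subseteq M_j$. Thus $r(\{j\},L)$ is a positive multiple of $N$, and it exceeds $J$.
\end{proof}

In Example~\ref{ex:tree}, every nonempty $m$ with $1\notin m$ has $c_m=0$ or $c_m=-c_{m\cup\{1\}}$. So threshold 1 gates all the others. A binary treatment with nonzero index also has gates, since $\JJ$ is its only essential set. In these models, local variation in the instruments generically fails to identify the thresholds, whatever the values of $n$ and $N$. Some further assumption, such as the exclusion restrictions of LS, is needed.

In Example~\ref{ex:two}, $c_{\{1\}}=c_{\{2\}}=(0,-1,1)$ and $c_\JJ=(1,1,-2)$. Both singletons are essential, so there is no gate and $N\ge3$ suffices. On the other hand, $r(\JJ,\JJ)=N$. The order condition fails for $N=1$, and also for $N=2$, because $\{1\}$ is then active. The thresholds are thus generically identified if and only if $N\ge3$.

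\subsection{Counting Treatments}

Call a rule \emph{regular} if $J\ge3$ and $\JJ\setminus\{i\}$ is essential for every $i$. For $I\subseteq\JJ$, form the graph on the $K$ treatments that joins two of them when switching a single $S_j$, $j\in I$, can move an agent from one to the other. Let $\kappa(I)$ be its number of connected components. Let $K_0(I)$ be the number of zero-index treatments that are not isolated in it. Let $\iota=\one(c_\JJ\ne0)$.

\begin{corollary}\label{cor:reg}
For a regular rule, the thresholds are generically identified if and only if
\begin{equation}\label{eq:count}
N\big[K-\kappa(I)-\iota+(n-1)K_0(I)\big]>|I|\quad\text{for every nonempty }I\subseteq\JJ.
\end{equation}
\end{corollary}
\begin{proof}
Let $L\ne\JJ$ and $i\in L\setminus\{j\}$. The active set $\JJ\setminus\{i\}$ contains $j$ and is neither a subset nor a superset of $L$. So thresholds are free only at $\JJ$. Every nonempty $I$ meets an active proper subset of $\JJ$, so the order condition requires strict inequalities.

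The span of $\{c_m:m\ni j\}$ is the span of the changes in the vector $(\one(D=k))_k$ that switching $S_j$ can cause. The sum of these spans over $j\in I$ has dimension $K-\kappa(I)$. Also, $\bigcup_{j\in I}\mathcal K_{\{j\}}$ is the set of treatments that are not isolated. By \eqref{eq:M}, the left side of \eqref{eq:count} is $r(I,\JJ)$.
\end{proof}

\begin{corollary}[Almost all rules]\label{cor:most}
Let $J\to\infty$ with $3\le K=o(2^{J/3})$. For a fraction tending to one of the maps from $\{0,1\}^J$ to the $K$ treatments, and for all $n$ and $N$, the thresholds are generically identified if and only if
\[
N(K-2)\ge J+1 .
\]
\end{corollary}
\begin{proof}See the Appendix.\end{proof}

Small rules are equally easy to check. In Example~\ref{ex:points}, $c_l$ is the coefficient vector of the polynomial $\prod_{j\in l}(x^{\omega_j}-1)$. Comparing degrees shows that the rule is regular when $J\ge3$.
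\begin{itemize}
\item With weights $(1,2,3)$ there are seven treatments, and $\kappa(\{j\})=3$ for each $j$. With $n=N=1$, the left side of \eqref{eq:count} is always at least $3$, and it equals $5$ for $I=\JJ$. Propensity scores alone generically identify the thresholds.
\item With weights $(1,1,2)$ and $n=N=1$, the left side equals $3$ for $I=\JJ$. Propensity scores alone do not suffice.
\item With equal weights and $J\ge3$, the left side is $N(J-1)$. Generic identification holds if and only if $N\ge2$.
\end{itemize}

\subsection{Identification from Outcomes}

LS suggest in a footnote that outcomes might help to identify the thresholds. In \eqref{eq:count} they do so, but only through treatments of zero index. Take $D=S_1+S_2+S_3$ modulo $3$. Its treatment $0$ is the zero-index treatment of LS's Example~3. Here $c_l=(1,-2,1)$ when $|l|=2$, and $c_\JJ=(0,3,-3)$. The rule is regular, and \eqref{eq:count} reads $Nn\ge4$. With no covariate, an outcome with four values generically identifies the thresholds and the MTE of treatment $1$ against treatment $2$. An outcome with three values does not.

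\section{Relation to the Existing Literature}\label{sec:lit}

\subsection{Selection Models}

The model, the coefficients $c^k_l$ and formula \eqref{eq:LS} are due to LS. Their Theorems 4.1--4.3 treat the thresholds of the two-way flow and double hurdle models under exclusion restrictions. For the double hurdle model they add full support or an Archimedean copula. \citet{Tian} studies general rules and assumes that either the thresholds or the distribution of $V$ is known. \citet{KNP} obtain sharp bounds with discrete instruments, taking the selection model to be identified up to a finite-dimensional parameter. Theorem~\ref{thm:main} uses none of these restrictions, and it gives a converse. Unlike the last paper, it requires continuous instruments.

For multinomial choice, \citet{HUV}, \citet{Mountjoy} and \citet{Tsuda} use instruments that are specific to an alternative. As Tsuda points out, writing that model with pairwise thresholds makes $V$ degenerate. It therefore lies outside Assumption~\ref{a:reg}. \citet{Humphries} examine the difficulties of judge designs with several treatments. Treating a baseline covariate like an outcome is familiar from \citet{Abadie}.

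\subsection{Uniqueness of Decompositions}

Mathematically, we ask whether the coordinates in which a map is a sum of functions of subsets of its arguments are unique. For Example~\ref{ex:two} with $N=3$, this is Lie's classical problem of double translation surfaces; see \citet{Little}. Generic uniqueness in that case is thus classical geometry. Related results in machine learning include \citet{HST}, \citet{Lachapelle} and \citet{Brady}. They concern additive or low-order interactions, and they assume linear independence conditions on derivatives of several orders. We allow any pattern of interactions and find the exact dimensions required.

Our notion of genericity is in the spirit of \citet{AMR}. The first step of our proof adapts the tangent-space method for generic uniqueness of tensor decompositions \citep{CO}. Lemma~\ref{lem:gen} is a form of the theorem of \citet{Rado} on independent transversals. Lemma~\ref{lem:abel} uses Abel's method of eliminating unknown functions by differentiation; see \citet{PP}.

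\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The idea of part (i) is that if a generic $P$ has a rival, then the rival can follow every perturbation of $P$. We make this exact with formal power series and derivations (Steps 1--3), and then return to smooth functions (Step 4). For parts (ii) and (iii) we construct rivals by the implicit function theorem (Steps 5--7).

\subsection{Two Lemmas}

A \emph{derivation} of a field is an additive map $\delta$ with $\delta(xy)=x\,\delta y+y\,\delta x$. In characteristic zero, a derivation can be given arbitrary values on any family that is algebraically independent over $\Rat$ \citep[Chapter VIII, \S5]{Lang}. We use the same symbol for a rational subspace and for its span over a larger field. A derivation, applied entry by entry, kills rational vectors and preserves rational subspaces.

\begin{lemma}\label{lem:gen}
Let $\F$ be a field of characteristic zero. Let $a_j\in M_j$, $j\in I\neq\emptyset$, be vectors over $\F$ whose coordinates are jointly algebraically independent over $\Rat$. Let $U$ be a rational subspace and $c$ a rational vector. Suppose that
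\[
\sum_{j\in I}x_ja_j\equiv c \pmod U,\qquad x_j\in\F\setminus\{0\}.
\]
Then the $a_j$ span $(M[I]+U)/U$. In particular, this space has dimension at most $|I|$, and less than $|I|$ if $c=0$.
\end{lemma}
\begin{proof}
Fix $i\in I$ and a rational $v\in M_i$. Take a derivation with $\delta a_i=v$ and $\delta a_j=0$ for $j\ne i$. Applying it gives $x_iv+\sum_j(\delta x_j)a_j\in U$. So $v\in U+\spn\{a_j\}$. If $c=0$, the $a_j$ are also dependent modulo $U$.
\end{proof}

Let $\Bbbk$ be a field of characteristic zero, and let $\F$ be the fraction field of $\Bbbk[[t_1,\dots,t_J]]$. Write $\F_i=\{h\in\F:\partial_ih=0\}$.

\begin{lemma}\label{lem:abel}
Let $L\subseteq\JJ$. Let $\varphi$ be a power series with $\varphi(0)=0$ and $\partial_i\varphi\ne0$ for all $i\in L$. Let $A\in\F[s]$, and let $\mathcal U_i\subset\F$, $i\in L$, be finite sets. If
\[
A(s)e^{s\varphi}\in\sum_{i\in L}\sum_{u\in\mathcal U_i}u\,\F_i\qquad\text{for every }s\in\Rat,
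\]
then $A=0$.
\end{lemma}
\begin{proof}
We use induction on $|L|$ and, for given $L$, on $|\mathcal U_i|$ with $i=\min L$. If $L$ is empty, $A$ has infinitely many roots. If $\mathcal U_i$ has no nonzero element, drop $i$ from $L$. Otherwise, divide the relation by a nonzero $u\in\mathcal U_i$ and apply $\partial_i$. The polynomial $A$ becomes
\[
\tilde A=\partial_i(A/u)+s\,(\partial_i\varphi)A/u .
\]
If $A\ne0$, then $\tilde A$ has degree one higher, so it is nonzero. The set $\mathcal U_i$ is replaced by the smaller set $\{\partial_i(u'/u):u'\in\mathcal U_i,\ u'\ne u\}$. For $i'\ne i$, the operator $\partial_i$ preserves $\F_{i'}$. So $\mathcal U_{i'}$ is replaced by the finite set of all $u'/u$ and $\partial_i(u'/u)$ with $u'\in\mathcal U_{i'}$. By induction $\tilde A=0$, and hence $A=0$.
\end{proof}

\subsection{Proof of Part (i)}

Let $\mathcal E(M)$ be the space of vector-valued power series over $\Bbbk$ that have no constant term and whose coefficient of multi-index $\alpha$ lies in $M_{\operatorname{supp}\alpha}$. For a permutation $\sigma$ of $\JJ$, put $M'_l=M_{\sigma(l)}$.

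\begin{proposition}\label{prop:formal}
Let $P\in\mathcal E(M)$ have Taylor coordinates that are algebraically independent over $\Rat$. Let $\chi\in\Bbbk[[t]]^J$ satisfy $\chi(0)=0$, $\partial_j\chi_j\ne0$ for all $j$, and $P\circ\chi\in\mathcal E(M')$. Suppose that the order condition holds, and that it holds strictly if $\sigma$ is not the identity. Then $\partial_i\chi_j=0$ for all $i\ne j$.
\end{proposition}

\begin{proof}
Let $\Lambda(j)=\{i:\partial_i\chi_j\ne0\}$ and $\Lambda(l)=\bigcup_{j\in l}\Lambda(j)$. Note that $\Lambda(l)\supseteq l$. Put $a_j=(\partial_jP)\circ\chi$, a vector of $M_j$ over $\F$. The coordinates of $a_1,\dots,a_J$ are algebraically independent over $\Rat$, because their constant terms are. So Lemma~\ref{lem:gen} applies to them.

\medskip\noindent\textbf{Step 1: linearization.} We show that for every nonempty $l$,
\begin{equation}\label{eq:key}
M_l\subseteq M'_{\Lambda(l)}+\spn_\F\{a_j:\Lambda(j)\supseteq\Lambda(l)\}.
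\end{equation}
Put $L=\Lambda(l)$. Choose rational numbers $\xi_j$, $j\in l$, such that $\varphi=\sum_{j\in l}\xi_j\chi_j$ has $\partial_i\varphi\ne0$ for all $i\in L$. This is possible because each $i\in L$ excludes only a proper subspace of $\Rat^l$.

Take a rational $c\in M_l$ and $s\in\Rat$. The series $c\,(e^{s\xi\cdot q_l}-1)$ belongs to $\mathcal E(M)$. By algebraic independence, it equals $\delta P$ for some derivation $\delta$ of $\Bbbk$, applied coefficient by coefficient. The chain rule gives
\begin{equation}\label{eq:lin}
c\,(e^{s\varphi}-1)+\sum_ja_j\,\delta\chi_j=\delta(P\circ\chi)\in\mathcal E(M').
\end{equation}
The right side is a finite sum of terms $v\,h(t_m)$, where $v$ belongs to a fixed basis of $M'_m$. Also, $\delta\chi_j$ involves only the variables in $\Lambda(j)$.

Let $\lambda$ be an $\F$-linear form that vanishes on the right side of \eqref{eq:key}, and apply it to \eqref{eq:lin}. It removes the terms with $m\supseteq L$ and those with $\Lambda(j)\supseteq L$. Each remaining series $h$ or $\delta\chi_j$ lies in $\F_i$ for some $i\in L$, and so does the constant $1$. The multipliers $\lambda v$, $\lambda a_j$ and $\lambda c$ do not depend on $s$. Lemma~\ref{lem:abel}, with $A=\lambda c$, gives $\lambda c=0$. This proves \eqref{eq:key}.

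\medskip\noindent\textbf{Step 2: every active set $m$ has $\Lambda(m)=m$.} Call an active set $m$ \emph{bad} if $\Lambda(m)\ne m$, and suppose that one exists. Let $\nu$ be the largest integer such that either $|\Lambda(m)|=\nu$ for some bad $m$, or $M_l\ne M'_l$ for some $l$ of size $\nu$. Then $\nu\ge2$. We first note that
\begin{equation}\label{eq:free}
\text{if $|L|=\nu$ and $\Lambda(j)\supseteq L$, then $j$ is free at $L$.}
\end{equation}
Indeed, an active set $m\ni j$ has $\Lambda(m)\supseteq L$. If $m$ is not bad, then $m\supseteq L$. If it is bad, then $\Lambda(m)=L$ by the choice of $\nu$, so $m\subseteq L$.

\emph{Case A: $M_l\ne M'_l$ for some $l$ of size $\nu$.} Then $\sigma$ is not the identity, so the order condition holds strictly. The dimensions of $M_l$ and of $M'_l$ have the same sum over the sets of size $\nu$. Hence some $L$ of this size has $\dim M_L\ge\dim M'_L$ and $M_L\not\subseteq M'_L$. By the choice of $\nu$, $M_L^+\subseteq M'_L$. So $L$ is active, and $\Lambda(L)=L$, again by the choice of $\nu$.

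Apply \eqref{eq:key} to a rational $c\in M_L\setminus M'_L$, and let $I$ be the set of $j$ that receive a nonzero coefficient. It is nonempty, and its members are free at $L$ by \eqref{eq:free}. A member $j\notin L$ would have $r(\{j\},L)\le1$ by \eqref{eq:obs}, which strictness excludes. So $I\subseteq L$, and $M_L\subseteq M[I]$. By Lemma~\ref{lem:gen},
\[
r(I,L)=\dim M[I]-\dim M_L\le\dim(M[I]+M'_L)-\dim M'_L\le|I|.
\]
This contradicts strictness.

\emph{Case B: $M_l=M'_l$ for all $l$ of size $\nu$.} Take a bad $m$ such that $L=\Lambda(m)$ has size $\nu$. Since $m$ is essential and $m\subsetneq L$, there is a rational $c\in M_m\setminus M_L$. By \eqref{eq:key} and \eqref{eq:free}, $c\equiv\sum_{j\in I}x_ja_j$ modulo $M_L$, where all $x_j\ne0$ and $I$ is a nonempty set of thresholds free at $L$. Lemma~\ref{lem:gen} gives $r(I,L)\le|I|$.

The order condition then forces $r(I,L)=|I|$, and $I$ meets no active proper subset of $L$. So $I\cap m=\emptyset$, and every active set that meets $I$ contains $L$, hence $m$. The members of $I$ are therefore free at $m$. But $c$ gives a nonzero element of the kernel of the surjection
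\[
(M[I]+M_L)/M_L\longrightarrow(M[I]+M_m)/M_m .
\]
Hence $r(I,m)<|I|$, which contradicts the order condition.

\medskip\noindent\textbf{Step 3: conclusion.} Fix $i$, and suppose that $I=\{j\ne i:\partial_i\chi_j\ne0\}$ is nonempty. By Step~2, every active set that meets $I$ contains $i$. So each $j\in I$ is free at $\{i\}$, and $r(\{j\},\{i\})\le1$ by \eqref{eq:obs}. The order condition is then not strict, so $M'=M$. Both $a_i$ and $\partial_i(P\circ\chi)=\sum_ja_j\,\partial_i\chi_j$ lie in $M_i$. Hence $\sum_{j\in I}(\partial_i\chi_j)\,a_j\equiv0$ modulo $M_i$. Lemma~\ref{lem:gen} gives $r(I,\{i\})<|I|$, a contradiction.
\end{proof}

\noindent\textbf{Step 4: from series to smooth structures.} Treat the Taylor coordinates $p$ of $P$ as indeterminates. Form the polynomial ring over the field $\Rat(p)$ whose variables are the nonconstant coefficients of $\chi$ and one further variable $u$. Fix $i\ne j$ and a permutation $\sigma$, which we take to be the identity unless the order condition is strict. Consider the ideal generated by the equations that express $P\circ\chi\in\mathcal E(M')$, coefficient by coefficient, and by
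\[
1-u\,\partial_i\chi_j(0)\prod_{h\in\JJ}\partial_h\chi_h(0).
\]
If this ideal were proper, it would lie in a maximal ideal. The residue field would contain $\Rat(p)$ and would give a counterexample to Proposition~\ref{prop:formal}. So $1$ is a finite combination of the generators. Clearing denominators gives a nonzero polynomial $\Delta_{\sigma ij}(p)$ that vanishes at every real common zero of the generators.

Next, vectors $a_j\in M_j$ with indeterminate coordinates are linearly independent. Indeed, by Lemma~\ref{lem:gen}, a relation with support $I$ would give $r(I,\JJ)<|I|$. So some $J\times J$ minor of the Jacobian of $P$ is a nonzero polynomial. Let $\Delta$ be the product of this minor and all the $\Delta_{\sigma ij}$.

Suppose that $\Delta\ne0$ at $Q(z)$, and let $(Q',b')$ be a rival at $z$. Near $Q(z)$, $P$ has a smooth left inverse. Composing it with $P'$ gives a smooth $\chi$ with $Q=\chi\circ Q'$ near $z$. The Jacobian of $\chi$ is invertible because $Q$ has rank $J$. Also $P\circ\chi=P'$ near $Q'(z)$, because $Q'$ is an open map.

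Choose $\sigma$ such that $\partial\chi_j/\partial q'_{\sigma(j)}\ne0$ at $Q'(z)$ for all $j$. For an aligned rival, take the identity. Use the coordinates $q-Q(z)$ and $t_j=q'_{\sigma(j)}-Q'_{\sigma(j)}(z)$, and drop constant terms. The Taylor series then satisfy $P\circ\chi\in\mathcal E(M')$. If $\partial_i\chi_j(0)\ne0$ for some $i\ne j$, all the generators would vanish for a suitable $u$, and so would $\Delta$. Hence the Jacobian of $\chi$ is diagonal at $t=0$. The same argument applies at all nearby points, with the same $\sigma$. So each $\chi_j$ depends only on $t_j$, and the rival is a renormalization. \qed

\subsection{Proof of Parts (ii) and (iii)}

Let the order condition fail at $(I,L)$. Translate the coordinates so that $Q(z)=0$, and now put $a_j=\partial_jP(0)$. All congruences below are modulo $M_L$.

\medskip\noindent\textbf{Step 5: a direction.} Treat the coordinates of the $a_j$ as indeterminates. We claim that, after shrinking $I$ if necessary, the $a_j$, $j\in I$, span $(M[I]+M_L)/M_L$, and
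\begin{equation}\label{eq:dir}
\sum_{j\in I}\bar x_ja_j\equiv c,\qquad \bar x_{j_0}\ne0,
\end{equation}
for some $i\in L$, some rational $c\in M_i$ and some $j_0\in I\setminus\{i\}$. Here the $\bar x_j$ are rational functions of the classes of the $a_j$ modulo $M_L$.

If the $a_j$ are dependent modulo $M_L$, shrink $I$ to the support of a relation and take $c=0$. Lemma~\ref{lem:gen} gives the spanning property. Take any $j_0\in I$ and $i\in L\setminus\{j_0\}$.

If they are independent, failure of the order condition means that they form a basis and that $I$ meets an active set $m\subsetneq L$. Then $M_m\subseteq M[I]$. If $|m|\ge2$, take a rational $c\in M_m\setminus M_L$, then $j_0$ with $\bar x_{j_0}\ne0$, and then $i\in m\setminus\{j_0\}$. If $m=\{i\}$, then $\dim M_i/M_L\ge\mu(m)\ge2$. Take a rational $c\in M_i$ that is not congruent to a multiple of $a_i$. This proves the claim.

Fix $I_0\subseteq I$ such that the $a_j$, $j\in I_0$, form a basis of $(M[I]+M_L)/M_L$. Generically, this property and \eqref{eq:dir} hold for the actual vectors $a_j$.

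\medskip\noindent\textbf{Step 6: the rivals.} Write $P=P(0)+\sum_mg_m(q_m)$ as in Lemma~\ref{lem:real}(a), and write $g_j$ for $g_{\{j\}}$. Only essential sets contribute. Since the members of $I$ are free at $L$, an essential set that meets $I$ is of one of three kinds: a superset of $L$, a proper subset of $L$, or a singleton $\{j\}$ with $j\in I\setminus L$ and $\mu(\{j\})=1$.

In the last case $G_j$ is a line, and $g_j'=\partial_jP$ modulo $M_j^+$. So generically $g_j'(0)\ne0$, and we can write $g_j=g_j'(0)\gamma_j$ for a scalar function with $\gamma_j(0)=0$ and $\gamma_j'(0)=1$. For the other $j\in I\setminus L$ we have $g_j=0$, and we let $\gamma_j$ be the identity.

For small $x\in\R^I$, extended by zero outside $I$, define
\begin{equation}\label{eq:chi}
\chi_j=\gamma_j^{-1}\big(\gamma_j(t_j)+x_j\big)\ \text{ if }j\in I\setminus L,\qquad \chi_j=t_j+x_j\ \text{ otherwise.}
\end{equation}
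Then
\begin{equation}\label{eq:diff}
P(\chi)-P(t)=\sum_{m\supseteq L}\big[g_m(\chi_m)-g_m(t_m)\big]+\Gamma(t_L,x),
\end{equation}
where
\[
\Gamma(t_L,x)=\sum_{m\subsetneq L}\big[g_m(t_m+x_m)-g_m(t_m)\big]+\sum_{j\in I\setminus L}g_j'(0)\,x_j .
\]
The function $\Gamma$ takes values in $M[I]$ and vanishes when $x=0$. Its derivative in $x_j$ at $x=0$ is congruent to $\partial_jP(t)$ if $j\in I\cap L$, and to $a_j$ if $j\in I\setminus L$. By the implicit function theorem, the equation
\[
\Gamma(t_L,\tau\bar x+\eta)\equiv\tau c
\]
has a unique small solution $\eta(t_L,\tau)\in\R^{I_0}$, which is smooth near the origin. It satisfies $\eta(t_L,0)=0$. By \eqref{eq:dir}, it also satisfies $\partial_\tau\eta(0,0)=0$.

Define $\chi^\varepsilon(t)$ by \eqref{eq:chi} with $x=\varepsilon t_i\bar x+\eta(t_L,\varepsilon t_i)$. This $x$ depends only on $t_L$. So each bracket in \eqref{eq:diff} is an $M_m$-valued function of $t_m$. The term $\Gamma$ is the sum of $\varepsilon t_ic$, which is an $M_i$-valued function of $t_i$, and an $M_L$-valued function of $t_L$. Therefore $H^\varepsilon=P\circ\chi^\varepsilon-P$ is admissible on a fixed small box. It tends to zero in $C^\infty$ as $\varepsilon\to0$.

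For small $\varepsilon$, Lemma~\ref{lem:real}(b) gives $b^\varepsilon\in\mathcal B$, converging to $b$, whose vector of probabilities equals $P\circ\chi^\varepsilon$ on the half-size box. Put $Q^\varepsilon=(\chi^\varepsilon)^{-1}\circ Q$. Then $(Q^\varepsilon,b^\varepsilon)$ generates the same data as $(Q,b)$ on a neighborhood of $z$ that does not depend on $\varepsilon$. With $\bar x_j=0$ for $j\notin I$, we have
\begin{equation}\label{eq:jac}
\chi^\varepsilon(0)=0,\qquad d\chi^\varepsilon_j(0)=dt_j+\varepsilon\bar x_j\,dt_i .
\end{equation}
So these rivals are aligned. They are not renormalizations when $\varepsilon\ne0$, since $\bar x_{j_0}\ne0$ and $j_0\ne i$. This proves part (ii).

\medskip\noindent\textbf{Step 7: the treatment effects.} Let $n\ge2$ and $c^k_\JJ\ne0$, and write $B=B_{k1w}$. By \eqref{eq:LS}, rival $\varepsilon$ gives the probability in part (iii) the value
\[
\theta_k(\varepsilon)=\frac{\partial_\JJ(B\circ\chi^\varepsilon)(0)}{\partial_\JJ(P_{kw}\circ\chi^\varepsilon)(0)} .
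\]
Let $X=\partial\chi^\varepsilon/\partial\varepsilon$ at $\varepsilon=0$. With all terms evaluated at $t=0$,
\[
\theta_k'(0)=\frac{\partial_\JJ(X\cdot\nabla B)}{\partial_\JJ P_{kw}}-\frac{\partial_\JJ B\;\partial_\JJ(X\cdot\nabla P_{kw})}{(\partial_\JJ P_{kw})^2}.
\]
The vector field $X$ is obtained from $\bar x$, the $\gamma_j'$, and $\partial_\tau\eta(t_L,0)$. The last of these solves a linear system whose coefficients are the $\partial_jP(t)$ and $a_j$ modulo $M_L$. Both $M_L$ and the $M_j^+$ contain $M_\JJ$. So the Taylor coefficients of $X$ are rational functions of the derivatives of $P$ modulo $M_\JJ$. The coordinate axis of $B$ lies in $M_\JJ$, so these coefficients do not involve the derivatives of $B$.

Thus $\theta_k'(0)$ is a rational function of the Taylor coordinates, and it is linear in the derivatives of $B$. By \eqref{eq:jac}, the coefficient of $\partial_{j_0}\partial_{\JJ\setminus\{i\}}B(0)$ is $\bar x_{j_0}/\partial_\JJ P_{kw}(0)$, which is nonzero. So $\theta_k'(0)\ne0$ generically. For another treatment $\ell$ of nonzero index, $\theta_\ell'(0)$ does not involve $B$, so generically $\theta_k'(0)\ne\theta_\ell'(0)$ as well. This proves part (iii). \qed

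\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:real}}

Applying the fundamental theorem of calculus in each variable gives
\[
H(q)=\sum_{l\ne\emptyset}\int_{q^0_l}^{q_l}\partial_lH(t_l,q^0_{-l})\,dt_l .
\]
Term $l$ is an $M_l$-valued function of $q_l$ that vanishes at $q^0$. Splitting it linearly according to $M_l=\sum_{m\supseteq l}G_m$ proves (a).

For (b), split it according to $M_l=\sum_{m\supseteq l}\operatorname{range}C_m$ instead. It then suffices to treat one term $C_mh(q_m)$ with $m\ne\emptyset$. Multiply $h$ by a fixed smooth cutoff in $q_m$ that equals one on the half-size box and vanishes near the boundary of the full box, and extend it by zero. For $j\notin m$, let $\rho_j$ be a smooth probability density on $(0,1)$ supported to the right of the $j$th side of $R$. Put
\[
\beta(v)=\partial_mh(v_m)\prod_{j\notin m}\rho_j(v_j).
\]
For $q\in R$, consider the integral of $\beta$ over $\{v:v_j<q_j\text{ for all }j\in l\}$. If there is some $j\in m\setminus l$, it vanishes because $h$ has compact support. If there is some $j\in l\setminus m$, it vanishes by the choice of $\rho_j$. If $l=m$, it equals $h(q_m)$. The case $l=\emptyset$ gives $\int\beta=0$. Every operation used is linear and continuous. \qed

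\subsection{Proof of Corollary~\ref{cor:most}}

Assign independent uniform treatments $d(s)$ to the points $s\in\{0,1\}^J$, and put $\zeta=(K/2^J)^{1/2}$. Let $\lambda\in\R^K$ be nonconstant, say with $\lambda_k\ne\lambda_\ell$. Consider a sum $\sum_s\pm\lambda_{d(s)}$ over a half cube, with fixed signs. We claim that it takes any given value with probability at most $\zeta$.

Condition on the set of points assigned to $\{k,\ell\}$ and on the treatments of the other points. The size $T$ of this set is binomial with parameters $2^{J-1}$ and $2/K$. The conditional probability is at most $2^{-T}\binom{T}{\lfloor T/2\rfloor}\le(T+1)^{-1/2}$. Since $E[1/(T+1)]\le K/2^J$, Jensen's inequality proves the claim.

Fix $i$. Let $A_0$ and $A_1$ be the top coefficient vectors of the rules obtained by setting $S_i=0$ and $S_i=1$. They are independent alternating sums of unit vectors over half cubes, and the entries of each add to zero. Moreover, $c_{\JJ\setminus\{i\}}=A_0$ and $c_\JJ=A_1-A_0$. By the claim, each index is zero with probability at most $\zeta$, and $\Pr(A_0=0)\le\zeta$. Since $K\ge3$, some nonconstant $\lambda$ is orthogonal to $A_0$, and $\Pr(\lambda\cdot A_1=0\mid A_0)\le\zeta$. So with probability at least $1-2\zeta$, $A_0$ and $A_1$ are linearly independent, and then $\JJ\setminus\{i\}$ is essential.

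The $2^{J-1}$ edges of the cube in direction $j$ are disjoint. So a given pair of treatments is not joined in the graph of $\{j\}$ with probability at most $\exp(-2^J/K^2)$.

Therefore, outside an event of probability at most
\[
(K+2J)\,\zeta+JK^2\exp(-2^J/K^2)\longrightarrow0,
\]
the rule is regular, all its indices are nonzero, and the graph of each threshold is complete. Such a rule satisfies Assumption~\ref{a:sel}, and the left side of \eqref{eq:count} equals $N(K-2)$ for every nonempty $I$. Corollary~\ref{cor:reg} completes the proof. \qed

\end{document}
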